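# Limits of Identification under Conditional Calibration: Latent Group Effects beyond the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurbucz (2026a) showed that a conditionally calibrated score identifies the mean outcome gap between two unobserved groups, provided that the score varies given the covariates and is excluded from the group means. We determine how far the mean can be replaced by another functional. Fix any such score that is bounded away from zero or from one. Among continuous location functionals of compactly supported laws, the identification theorem holds exactly for the mean and the exponential means. A smooth target can be identified by finitely many smooth exclusion restrictions if and only if it is a function of finitely many moments (affine functionals), and no robust location functional is. For all other smooth targets we prove a minimax lower bound that holds for every score distribution and depends on it only through the mass of nearly certain scores. For quantiles and Huber functionals, with finitely many covariate cells and standard regularity conditions, the bound is attained by hard-labelling those observations and discarding the rest. An example shows that smoothness of the restrictions cannot be weakened to continuity.

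*Keywords:* latent groups; conditional calibration; exclusion restrictions; robust location; minimax lower bounds

## 1. Introduction

Outcome differences between groups are often summarised by medians or trimmed means. Incomes, loan charges and medical costs have long tails, and a mean gap can be driven by a few observations. When membership is recorded, replacing the mean by a robust summary is routine.

Consider instead a lending audit in which race is missing and the auditor holds a membership probability $p$ computed from names and addresses. Write $G\in\{0,1\}$ for membership, $Y$ for the outcome and $X$ for the controls. Kurbucz (2026a) assumes $\mathbb E[G\mid p,X]=p$ and $\mathbb E[Y\mid G,p,X]=\mu(X)+\tau G$, and proves that $\tau$ is identified whenever $V^*=\mathbb E[\operatorname{Var}(p\mid X)]>0$. The theorem asks for very little. The score is excluded only from the summary being compared, and every other feature of the outcome distribution may depend on it.

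This leads to our question: *for which other summaries does such a theorem hold, and what can be learned when it fails?* There are three answers.

The first is a characterisation. Suppose that $V^*>0$ and that the score is bounded away from one endpoint of $[0,1]$, however slightly. Among continuous location functionals of compactly supported laws, the theorem survives exactly for the mean and the exponential means $\gamma^{-1}\log\mathbb E[e^{\gamma Y}]$ (Corollary 1). Failure for a single quantile is elementary. The work lies in treating an arbitrary functional while matching the observed distribution at every score value at once.

The second answer is that further restrictions do not rescue robust targets. Suppose the analyst also excludes the score from the variance, all 99 percentiles, or any other finite list of smooth functionals. For the same scores, some such list identifies a smooth target if and only if the target is a function of finitely many moments (Corollary 2). No continuous location functional that is stable under small contamination has this form (Proposition 3).

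The third answer is a rate. For smooth targets that are not functions of finitely many moments, the role of $V^*$ passes to the *anchor mass*

$$
N(u):=\mathbb E\big[\min\{\mathbb P(p\le u\mid X),\ \mathbb P(p\ge 1-u\mid X)\}\big],\qquad 0\le u\le\tfrac14. \tag{1}
$$

Under any finite list of smooth restrictions, the worst-case error of every estimator is at least of order

$$
\rho_n:=\sup\{u\in[0,\tfrac14]:\ nu^2N(u)\le1\}. \tag{2}
$$

For quantiles and Huber functionals, with finitely many covariate cells and under Assumption 3, a two-sided confidence threshold attains this order (Theorem 5). Intermediate scores, which support root-$n$ inference for the mean, then add nothing to the rate.

Three bodies of work are closest. In the *calibrated-score* literature, Kurbucz (2026b) extends the mean model to several classes and derives efficiency bounds and the distortion caused by hard labels. McCartan and Kuriwaki (2025) study conditional means with aggregate data and name quantiles as a further target.

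The *mixture* literature covers the two extremes of our problem. Without exclusion restrictions, known mixing weights give bounds (Horowitz and Manski, 1995; Cross and Manski, 2002; Kallus et al., 2022). If the score is excluded from the entire outcome distribution, both component laws are identified (Ma and Wang, 2012; McCartan et al., 2025). Henry et al. (2014) and Kitamura and Laage (2018) treat unknown weights. We know of no earlier characterisation of what finitely many nonlinear exclusion restrictions identify in this setting.

Finally, we borrow from work on *characterisation and irregular identification*. The dichotomy resembles the result of Chamberlain (2010) for binary panels, where the logit is the exceptional case. Estimation from extreme observations follows Chamberlain (1986), Andrews and Schafgans (1998) and Khan and Tamer (2010). Our moment rank is essentially the linear elicitation complexity of Frongillo and Kash (2021), which is known to be infinite for quantiles. The step from a single moment to the exponential means goes back to Nagumo (1930).

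Section 2 states the model. Sections 3 and 4 treat one and several restrictions, and Section 5 treats estimation. Sections 6 and 7 discuss scope and conclude. Proofs are collected in the Appendix.

## 2. Model and Assumptions

The data are $n$ independent copies of $(Y,X,p)$. The law $Q$ of $(p,X)$ is called the *design*. No structure is imposed on the covariate space.

Let $\mathcal F$ be a convex set of probability laws on $\mathbb R$. A *polytope* $K\subseteq\mathcal F$ is the set of mixtures of finitely many given laws. It carries its Euclidean topology, and $K^\circ$ is its relative interior. A map on $\mathcal F$ is *continuous* if it is continuous on every polytope. It is *smooth* if it is also continuously differentiable on every $K^\circ$. Both notions concern only changes in finitely many mixture weights.

Fix $T=(T_1,\dots,T_k):\mathcal F\to\mathbb R^k$. Its first coordinate $\theta:=T_1$ is the target. Let $F_{g,p,x}\in\mathcal F$ denote the law of $Y$ given $G=g$, score $p$ and $X=x$.

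**Assumption 1** (Exclusion and constant gap). There are measurable functions $t_0,t_1,\mu$ and a scalar $\tau$ such that, for $g=0,1$ and $Q$-almost every $(p,x)$,

$$
T(F_{g,p,x})=t_g(x),\qquad \theta(F_{g,p,x})=\mu(x)+\tau g .
$$

**Assumption 2** (Calibration). Almost surely, $\mathbb P(G=1\mid p,X)=p$.

The model of Kurbucz (2026a) is the case in which $k=1$ and $\theta$ is the mean. By Assumption 2, the observable law of $Y$ given $(p,X)$ is

$$
H_{p,x}=(1-p)F_{0,p,x}+pF_{1,p,x}. \tag{3}
$$

For $\mathcal F'\subseteq\mathcal F$, let $\mathcal M(Q,\mathcal F')$ be the set of models with design $Q$ that satisfy both assumptions and have all $F_{g,p,x}$ in $\mathcal F'$. We call $\tau$ *identified* over this set if any two members with the same law of $(Y,X,p)$ have the same $\tau$.

A *moment* is a real functional on $\mathcal F$ that is affine under mixing, such as $F\mapsto\int\psi\,dF$. The *moment rank* of $\theta$ is the least $m$ such that $\theta$ is a function of $m$ moments, and is infinite if there is no such $m$. The mean has rank one and the variance has rank at most two.

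The rank has a geometric description. For convex $\mathcal C\subseteq\mathcal F$, put $V_{\mathcal C}:=\operatorname{span}(\mathcal C-\mathcal C)$. Let $Z_{\mathcal C}$ be the set of $v\in V_{\mathcal C}$ such that $\theta(F)=\theta(F')$ whenever $F,F'\in\mathcal C$ and $F'-F\in\mathbb Rv$.

**Lemma 1** (Rank and constant directions). *Let $\theta$ be continuous.*

*(a) The set $Z_{\mathcal F}$, and $Z_K$ for each polytope $K$, are linear spaces. The moment rank of $\theta$ is the codimension of $Z_{\mathcal F}$ in $V_{\mathcal F}$.*

*(b) If the rank exceeds $m$, there are a polytope $K$ and a subspace $E\subseteq V_K$ of dimension $m+1$ with $E\cap Z_K=\{0\}$.*

We call $\theta$ a *location functional* if $\mathcal F$ is closed under translations and translating a law by $s$ adds $s$ to $\theta$. A convenient domain is the class $\mathcal G$ of finite mixtures of unit-variance normal laws. On $\mathcal G$, the implicit function theorem shows that quantiles, trimmed means, Huber functionals and the Hodges–Lehmann functional are smooth.

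## 3. Identification

In this section the score is excluded from the target alone.

**Theorem 1** (One restriction identifies at most one moment). *Let $k=1$ and let $\theta$ be continuous with moment rank at least two. Suppose that, for some $u>0$, either $p\le1-u$ a.s. or $p\ge u$ a.s. Then $\tau$ is not identified over $\mathcal M(Q,\mathcal F)$.*

To see the difficulty, move the law of group 1 by a signed measure $v$. By (3), the move is hidden if the law of group 0 moves by $-pv/(1-p)$. This second move must preserve $\theta$ at every score value. One level set of $\theta$ must therefore contain parallel chords of a whole range of lengths, although it need not be convex or differentiable. The proof obtains these chords from a theorem of Hopf (1937) on plane continua.

**Corollary 1** (The identified location functionals). *Let $k=1$ and let $\mathcal F$ be the compactly supported laws. Let $\theta$ be a location functional with $\theta(\delta_0)=0$ that is weakly continuous on the laws supported in each compact interval. Let $Q$ be as in Theorem 1, with $V^*>0$. Then $\tau$ is identified over $\mathcal M(Q,\mathcal F)$ if and only if*

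$$
\theta(F)=\int y\,dF\qquad\text{or}\qquad\theta(F)=\frac1\gamma\log\int e^{\gamma y}\,dF\quad\text{for some }\gamma\ne0 .
$$

If $\theta$ must also respect changes of scale, only the mean remains. The result covers designs with $V^*$ arbitrarily close to its maximum of $1/4$, and designs in which some members of one group are known with certainty.

*Remark 1 (The median).* For the median, an example can be written down directly, in the spirit of Horowitz and Manski (1995). Let $u\le p\le1-u$, and let $Y$ be uniform on $[0,1]$ and independent of $(p,X)$. These observables are compatible with $\tau=0$. Now cut $[0,1]$ at $(1-u)/2$ and $(1+u)/2$, and set $\mathbb P(G=1\mid Y,p,X)$ equal to

$$
\frac{p-u}{1-u},\qquad\frac12,\qquad\frac p{1-u}
$$

on the three pieces, from left to right. The score is calibrated, and the two cut points are the group medians at every score value. The same observables are thus compatible with $\tau=u$ and, by reflection, with $\tau=-u$.

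## 4. Additional Exclusion Restrictions

One could rule out the model of Remark 1 by restricting more features of the outcome distribution. The next theorem constructs a counterexample to every finite list of smooth restrictions, when the target has large enough rank. It also controls designs in which the score does approach both endpoints.

**Theorem 2** (Least favourable pairs). *Let $T$ be smooth, and let $\theta$ have moment rank greater than $k(k+1)/2$. There are a polytope $K\subseteq\mathcal F$ and a constant $c>0$, depending only on $T$, with the following properties.*

*(a) For every design $Q$ and every $u\in(0,\frac14]$, there are two models in $\mathcal M(Q,K)$ whose coefficients $\tau,\tau'$ and observable laws $P,P'$ satisfy*

$$
\tau'-\tau=cu,\qquad\chi^2(P',P)\le\tfrac14u^2N(u). \tag{4}
$$

*(b) For every design $Q$ and every polytope $K'\supseteq K$, the coefficient $\tau$ is identified over $\mathcal M(Q,K')$ if and only if $N(u)>0$ for all $u\in(0,\frac14]$.*

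Part (b) replaces the boundary $V^*>0$. For such targets, scores arbitrarily close to zero and to one must occur at the same covariate values.

In the first model of part (a), the outcome is fully independent of the score given membership. The second model changes the target by $cu$ in one group and hides the change by adjusting both groups. Hiding works whenever the other group has probability greater than $u$. Each covariate cell can choose which group to change, which produces the minimum in (1).

**Corollary 2** (What finitely many restrictions can identify). *Let $\theta$ be smooth. Let $Q$ satisfy $V^*>0$ and $N(u)=0$ for some $u\in(0,\frac14]$. There is a finite smooth list $T$ with $T_1=\theta$ under which $\tau$ is identified over $\mathcal M(Q,\mathcal F)$ if and only if $\theta$ has finite moment rank.*

Call $\theta$ *robust* if, for every $F\in\mathcal F$,

$$
\lim_{\epsilon\downarrow0}\ \sup_{F^*\in\mathcal F}\big|\theta\big((1-\epsilon)F+\epsilon F^*\big)-\theta(F)\big|=0 .
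$$

This is implied by the weak continuity used by Hampel (1971). The four examples at the end of Section 2 are robust on $\mathcal G$.

**Proposition 3** (Robustness forces infinite rank). *Every continuous robust location functional has infinite moment rank.*

Theorem 2 therefore applies to every smooth robust location functional, for every $k$. The sensitivity of the mean gap to outliers cannot be removed by a better choice of smooth location functional while identification under $V^*>0$ is retained.

Theorem 1 needs only continuity, whereas Theorem 2 assumes smoothness. The stronger assumption is necessary.

**Proposition 4** (Smoothness cannot be dropped). *Let $\mathcal F$ be the laws on $[0,1]$ with a continuous density that is at least $1/2$. On $\mathcal F$ the median $\theta$ is smooth and has infinite moment rank. Let $X$ be constant and $p$ uniform on $[0,\frac12]$, so that $N\equiv0$. There is a continuous $T:\mathcal F\to\mathbb R^3$ with $T_1=\theta$ under which $\tau$ is identified over $\mathcal M(Q,\mathcal F)$.*

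The two extra restrictions are the real and imaginary parts of a lacunary series of Weierstrass type. At different score values, different terms of the series dominate, so two restrictions act like infinitely many.

## 5. Estimation and Hard-Threshold Classification

Theorem 2 gives a lower bound for all designs. For a matching upper bound we consider targets defined by a monotone estimating equation.

**Assumption 3** (Regular estimating equation). There are a nondecreasing function $\psi$ and constants $M>0$ and $\kappa\in(0,1]$ such that, for all $F\in\mathcal F'$ and $|t|\le M$,

$$
|\theta(F)|\le M,\qquad\int\psi(y-t)^2\,dF\le M^2,\qquad(\theta(F)-t)\int\psi(y-t)\,dF\ge\kappa(\theta(F)-t)^2 .
$$

Quantiles and Huber functionals satisfy this on every polytope in $\mathcal G$. Their $\psi$ is bounded, and its convolution with the normal density has a continuous positive derivative.

Suppose that $X$ takes at most $J$ values. For a cell $x$ and a threshold $u\in[0,\frac14]$, let

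$$
I_0=\{i:X_i=x,\ p_i\le u\},\qquad I_1=\{i:X_i=x,\ p_i\ge1-u\}.
$$

Choose $(x,u)$ to minimise $u+(1+\min_g|I_g|)^{-1/2}$, breaking ties without using the outcomes, and call the minimum $\hat\rho$. Define

$$
\hat\theta_g:=\sup\Big\{t\in[-M,M]:\sum_{i\in I_g}\psi(Y_i-t)\ge0\Big\},\qquad\hat\tau_{\mathrm{ht}}:=\hat\theta_1-\hat\theta_0 ,
$$

with $\sup\emptyset=-M$. For the median, this is a difference of two truncated sample medians among confidently classified units. It does not require knowledge of the design.

**Theorem 5** (Minimax rate).

*(a) Under the conditions of Theorem 2, for every design $Q$, every $n$ and every estimator $\hat\tau$, which may depend on $Q$,*

$$
\sup_{\mathcal M(Q,K)}\mathbb P\big(|\hat\tau-\tau|\ge c\rho_n/4\big)\ge\tfrac13 .
$$

*(b) If $X$ takes at most $J$ values and Assumption 3 holds, then for every such design, every $n$ and every $\lambda>0$,*

$$
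\sup_{\mathcal M(Q,\mathcal F')}\mathbb P\big(|\hat\tau_{\mathrm{ht}}-\tau|>\lambda\rho_n\big)\le\frac{2^{13}JM^2}{\kappa^2\lambda^2}.
$$

For quantiles and Huber functionals on $\mathcal G$, both parts apply with $\mathcal F'=K$, or with any larger class satisfying Assumption 3. With finitely many cells, the minimax rate is therefore $\rho_n$ whichever finite list of smooth restrictions is imposed. The optimal estimator uses none of the extra restrictions.

If $N(0)=0$, right-continuity of $N$ gives $\sqrt n\rho_n\to\infty$. For the targets of Theorem 2, a uniform root-$n$ rate thus requires atoms of the score at both zero and one. In effect, it requires labelled observations from both groups. A uniformly distributed score without covariates has $N(u)=u$ and gives the rate $n^{-1/3}$.

*Remark 2 (The Beta design).* The baseline simulations of Kurbucz (2026a) use $p\mid X\sim\mathrm{Beta}(b\,r(X),\,b(1-r(X)))$ with $r(X)=\mathbb E[p\mid X]$ and $b=91/9$. This family is stochastically increasing in $r$. Comparing each cell with $r=1/2$ gives $N(u)=O(u^{b/2})$, so $\rho_n$ is at least of order

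$$
n^{-2/(4+b)}=n^{-18/127}.
$$

With that score the mean gap is estimable at rate $n^{-1/2}$. With $\mu$ unrestricted and any finite list of smooth restrictions, no estimator of the median gap attains even $n^{-1/7}$ uniformly over $\mathcal M(Q,K)$.

## 6. Discussion

An analyst who wants a robust gap can obtain nearly certain scores or labels for both groups, report bounds, or make a stronger assumption. The natural stronger assumption is that $Y$ is independent of $p$ given $(G,X)$. It amounts to infinitely many restrictions and identifies both conditional laws wherever the score varies. Our results show that no finite smooth part of this assumption does the same job for a robust location gap, although one restriction suffices for the mean.

The optimality of hard labels is consistent with the attenuation results of Kurbucz (2026a,b). Those results concern the mean and a fixed labelling rule. Our threshold moves towards the endpoints as data accumulate there, and ambiguous observations are dropped.

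Several questions are not settled here. For a smooth target of finite rank $m$ and a design as in Corollary 2, the least number $k$ of smooth identifying restrictions satisfies $k(k+1)/2\ge m$ and $k\le m+1$, and we do not know its exact order. The constant $c$ depends on the chosen restrictions, and we have not determined how quickly it can shrink with $k$. Finally, the lower bound allows arbitrary covariates, but the upper bound requires finitely many cells.

## 7. Conclusion

The conditional mean is close to the only location functional for which residual variation in a calibrated score is enough. Under the continuity conditions of Corollary 1, a single exclusion restriction extends the identification theorem to exponential means and no further. Finitely many smooth restrictions extend it exactly to smooth functions of finitely many moments. For the remaining smooth targets, including all robust location functionals, accuracy is limited by the mass of observations whose membership is almost known.

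## A. Appendix

Several proofs establish $\theta(F)=\theta(F')$ for interior points and then *pass to the boundary*. This means mixing both laws with weight $\epsilon$ on a fixed interior point and letting $\epsilon\downarrow0$. Mixing preserves the direction of $F'-F$, and continuity preserves the equality.

### A.1. Proof of Lemma 1

*Part (a).* Closure under scalar multiplication is immediate. Let $v,w\in Z_K$, and let $F,F'\in K^\circ$ differ by a multiple of $v+w$. A sufficiently fine staircase from $F$ to $F'$, with steps parallel to $v$ and $w$, stays in $K^\circ$. Hence $\theta(F)=\theta(F')$. Passing to the boundary gives $v+w\in Z_K$.

For $v,w\in Z_{\mathcal F}$ and a pair $F,F'\in\mathcal F$, apply this to a polytope containing $F,F'$ and large enough that $v,w\in V_K$. Thus $Z_{\mathcal F}$ is linear too.

Fix $F^\circ\in\mathcal F$. By definition, $\theta$ factors through the affine map

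$$
L:\mathcal F\to V_{\mathcal F}/Z_{\mathcal F},\qquad L(F)=[F-F^\circ], \tag{5}
$$

so the rank is at most the codimension. Conversely, if $\theta$ is a function of $m$ moments, the common kernel of their linear parts lies in $Z_{\mathcal F}$. The codimension is then at most $m$.

*Part (b).* Choose $E\subseteq V_{\mathcal F}$ of dimension $m+1$ with $E\cap Z_{\mathcal F}=\{0\}$. Among polytopes with $E\subseteq V_K$, take one minimising $\dim(E\cap Z_K)$. Suppose this intersection contains $v\ne0$. Adding to $K$ two laws that witness $v\notin Z_{\mathcal F}$ makes the intersection strictly smaller, a contradiction. ∎

**Lemma A.1** (Action of translations). *Let $\theta$ be a continuous location functional of finite rank $m$. Identify the quotient in (5) with $\mathbb R^m$, and write $\theta=f\circ L$ and $C=L(\mathcal F)$. Then $m\ge1$, the convex set $C$ has nonempty interior, and $f$ is continuous on every simplex in $C$. Translation by $s$ induces an affine bijection $\Lambda_s$ of $\mathbb R^m$ with*

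$$
\Lambda_{s+t}=\Lambda_s\Lambda_t,\qquad\Lambda_sC=C,\qquad f\circ\Lambda_s=f+s\ \text{ on }C .
$$

*Proof.* A location functional is nonconstant, so $m\ge1$. The set $C-C$ spans $\mathbb R^m$, so $C$ has interior. Choosing preimages of the vertices of a simplex lifts it affinely into a polytope, which gives continuity of $f$. Translation acts linearly on signed measures and, by equivariance, maps $Z_{\mathcal F}$ onto itself. It therefore descends to the quotient, with the stated properties. ∎

### A.2. Proof of Theorem 1

We use two published results.

1. A continuous real function on a closed planar disc has a level set containing a compact connected set with more than one point. Indeed, some level set has dimension at least one (Hurewicz and Wallman, 1941, Theorem VI 7), whereas a totally disconnected compact metric space has dimension zero.
2. If $C$ is a compact connected subset of a plane and $v\ne0$ is a vector in that plane, then $\{s>0:sv\notin C-C\}$ is closed under addition (Hopf, 1937, Theorem I; see Burns et al., 2017, Theorem 13).

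Relabelling the groups if necessary, assume $p\le1-u$.

*Step 1 (chords of all small lengths).* Take $K$ and a two-dimensional $E$ from Lemma 1(b), and a closed disc in $K^\circ$ parallel to $E$. By result 1, $\theta$ is constant on a compact connected subset $C$ of the disc that contains two distinct points. Let $v$ be their difference.

The set $S=\{s>0:sv\notin C-C\}$ is open, is closed under addition, and omits $1$. Suppose $\inf S=0$. Then $S$ contains an open interval $I\subseteq(0,1)$ and a number $s$ smaller than the length of $I$. Some integer $j\ge1$ has $1-js\in I$, which forces $1\in S$. This is a contradiction.

Hence there is $s_0>0$ such that $C\cap(C-sv)$ is nonempty for every $s\in[0,s_0]$. Let $A_s$ be its lexicographically least point. The correspondence has compact graph, so $s\mapsto A_s$ is Borel.

*Step 2 (two models).* Since $v\notin Z_K$, there is a segment in $K$ parallel to $v$ whose endpoints have different values of $\theta$. Subdividing it gives $B,B+hv\in K$ with $0<h\le us_0$ and $\theta(B)\ne\theta(B+hv)$. Put $s=hp/(1-p)\le s_0$, and define

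$$
(F_0,F_1)=(A_s+sv,\ B),\qquad(F_0',F_1')=(A_s,\ B+hv).
$$

Both laws of group 0 lie in $C$, so both models satisfy Assumption 1 with the same constant $\mu$. Their coefficients differ. Since $(1-p)s=ph$, their mixtures (3) agree at every score value. ∎

### A.3. Proof of Corollary 1

*Sufficiency.* In the two cases, (3) gives respectively

$$
\int y\,dH_{p,x}=\mu(x)+\tau p,\qquad\int e^{\gamma y}\,dH_{p,x}=e^{\gamma\mu(x)}\{1+(e^{\gamma\tau}-1)p\}.
$$

The cells with $\operatorname{Var}(p\mid X=x)>0$ have positive probability. In these cells the observable law determines the intercept and slope in $p$, and hence $\tau$.

*Necessity.* By Theorem 1 the rank is one. In Lemma A.1, $C$ is then an interval and $f$ is continuous on it. Write $\Lambda_sz=\alpha(s)z+\beta(s)$. The group law gives $\alpha(s+t)=\alpha(s)\alpha(t)$ and $\alpha>0$. Put $\ell(y)=L(\delta_y)=\Lambda_y\ell(0)$. Since $f(\ell(y))=y$, the function $\ell$ is injective.

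If $\alpha\equiv1$, then $\beta$ is additive and $\ell=\ell(0)+\beta$. Otherwise some $\Lambda_s$ has a unique fixed point $z_*$. All the maps fix $z_*$ because they commute, so $\ell=z_*+(\ell(0)-z_*)\alpha$. In either case $\ell=\phi\circ b$, where $b$ is additive and injective and

$$
\phi(t)=\ell(0)+t\qquad\text{or}\qquad\phi(t)=z_*+(\ell(0)-z_*)e^t
$$

is strictly monotone.

The range of $b$ is a nonzero rational subspace of $\mathbb R$, so it is dense. As $C$ is an interval, $\phi(\mathbb R)\subseteq C$. The continuous function $f\circ\phi$ satisfies $f(\phi(b(y)))=y$. It is therefore additive on a dense subgroup, and hence linear. Thus $f(\phi(t))=t/\gamma$ and $b(y)=\gamma y$ for some $\gamma\ne0$.

For finitely supported $F$ we have $L(F)=\int\ell\,dF$, and so

$$
\theta(F)=\gamma^{-1}\phi^{-1}\Big(\int\phi(\gamma y)\,dF\Big).
$$

This is the mean or an exponential mean. Weak continuity extends the formula to $\mathcal F$. ∎

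### A.4. Proofs of Theorem 2 and Corollary 2

Take $K$ and $E_0$ from Lemma 1(b), with $\dim E_0=k(k+1)/2+1$.

*Step 1 (separating the restrictions at two laws).* For a nonzero subspace $E\subseteq E_0$ and $F\in K^\circ$, let $W_E(F)$ be the span of the linear forms $DT_j(F)|_E$, $1\le j\le k$. Put

$$
O_E=\{F\in K^\circ:D\theta(F)|_E\ne0\},\qquad d(E)=\max_{F\in O_E}\dim W_E(F).
$$

The open set $O_E$ is nonempty, since otherwise $E\subseteq Z_K$. Hence $1\le d(E)\le k$. The set $O_E^*$ of maximisers is open, because matrix rank is lower semicontinuous.

Among the nonzero $E\subseteq E_0$ satisfying

$$
\dim E>d(E)(d(E)+1)/2, \tag{6}
$$

which include $E_0$, choose one with the least $d=d(E)$. Fix $A\in O_E^*$. We claim that some $B\in O_E^*$ satisfies

$$
W_E(A)\cap W_E(B)=\{0\}. \tag{7}
$$

Suppose not, and let $E'=\{v\in E:DT(A)v=0\}$. Then $\dim E'=\dim E-d>d(d-1)/2$, so $E'$ is nonzero. For $F\in O_{E'}\subseteq O_E$,

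$$
\dim W_{E'}(F)=\dim W_E(F)-\dim\big(W_E(F)\cap W_E(A)\big)\le d-1 .
$$

The inequality holds because either the first term is below $d$, or $F\in O_E^*$ and the intersection is nonzero. So $E'$ satisfies (6) with $d(E')<d$, a contradiction.

*Step 2 (local coordinates).* Select $d$ coordinates of $T$, beginning with $\theta$, whose differentials form a basis of $W_E(A)$. For small $v\in E$, let $S_0(v)\in\mathbb R^d$ consist of these coordinates of $T(A+v)-T(A)$.

Complete $S_0$ to a $C^1$ coordinate system on a box around zero. Since $DT|_E$ has rank $d$ near $A$, the derivatives of $T(A+v)$ in the added coordinates vanish. On this neighbourhood, $S_0(v)$ therefore determines the whole vector $T(A+v)$. Define $S_1$ in the same way at $B$.

By (7), the linear map $(DS_0(0),DS_1(0)):E\to\mathbb R^{2d}$ is onto. Let $R$ be a linear right inverse.

*Step 3 (inversion uniformly in the score).* For small $z\in\mathbb R^{2d}$, define

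$$
\Phi_p(z)=\Big(-\frac{S_0(-pRz)}{p},\ \frac{S_1((1-p)Rz)}{1-p}\Big),
$$

using the limiting values at $p=0$ and $p=1$. This map is jointly continuous in $(p,z)$, vanishes at $z=0$, and has derivative

$$
D\Phi_p(z)=\big(DS_0(-pRz)R,\ DS_1((1-p)Rz)R\big).
$$

Choose $\delta>0$ such that, for $|z|\le\delta$, the vector $Rz$ lies in both neighbourhoods of Step 2, the laws $A+Rz$ and $B+Rz$ lie in $K$, and $\|D\Phi_p(z)-I\|\le\frac12$ for all $p\in[0,1]$.

For $|y|\le\delta/2$, the map $z\mapsto y+z-\Phi_p(z)$ is a contraction of the ball $|z|\le\delta$ into itself. Its fixed point $z_p(y)$ is continuous in $(p,y)$ and satisfies

$$
\Phi_p(z_p(y))=y,\qquad|z_p(y)|\le2|y| .
$$

*Step 4 (two models).* Set $c=\delta/4$ and $\Delta=cu$. Let $e$ be the first unit vector of $\mathbb R^d$. The first model has $(F_0,F_1)=(A,B)$ for all $(p,x)$. Put

$$
\mathcal X_1=\{x:\mathbb P(p\ge1-u\mid X=x)\le\mathbb P(p\le u\mid X=x)\}.
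$$

Call $(p,x)$ *exceptional* if $x\in\mathcal X_1$ and $p\ge1-u$, or if $x\notin\mathcal X_1$ and $p\le u$. The exceptional set has probability $N(u)$.

At the other points, the second model is

$$
F_0'=A-pRz_p(y),\qquad F_1'=B+(1-p)Rz_p(y),\qquad
y=\begin{cases}(0,\ \Delta e/(1-p)),&x\in\mathcal X_1,\\ (\Delta e/p,\ 0),&x\notin\mathcal X_1.\end{cases}
$$

Here $|y|\le c$, so the definition is valid. The mixture (3) is unchanged. At exceptional points, set

$$
(F_0',F_1')=\begin{cases}\big(A,\ B+Rz_0(0,\Delta e)\big),&x\in\mathcal X_1,\\ \big(A-Rz_1(\Delta e,0),\ B\big),&x\notin\mathcal X_1.\end{cases}
$$

For every $p$, exceptional or not, the pair $(S_0(F_0'-A),\,S_1(F_1'-B))$ equals $(0,\Delta e)$ on $\mathcal X_1$ and $(-\Delta e,0)$ off it. By Step 2, $T(F_g')$ does not depend on $p$. In every cell, the gap in $\theta$ is $\theta(B)-\theta(A)+\Delta$. The second model thus satisfies Assumption 1 with $\tau'=\tau+cu$.

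*Step 5 (divergence).* Let $H=(1-p)A+pB$. For $|z|\le\delta$, both $H+Rz$ and $H-Rz$ are probability measures. By scaling, $Rz$ has a density with respect to $H$ that is bounded in absolute value by $|z|/\delta$.

At an exceptional point, the second mixture is $H+Rz$ for some $|z|\le2\Delta=\delta u/2$. Hence $|dP'/dP-1|\le u/2$ on the exceptional set, and $dP'/dP=1$ elsewhere. This proves (4).

*Part (b).* If $N(u)=0$ for some $u>0$, then (4) gives $P=P'$ with $\tau\ne\tau'$.

Conversely, suppose $N(u)>0$ for all $u>0$. Let $\omega(u)$ be the supremum of $|\theta((1-\epsilon)F+\epsilon F^*)-\theta(F)|$ over $F,F^*\in K'$ and $\epsilon\le u$. Uniform continuity gives $\omega(u)\to0$ as $u\downarrow0$. On a set of cells of positive probability, both $\{p\le u\}$ and $\{p\ge1-u\}$ have positive conditional probability. On these two events, $\theta(H_{p,x})$ lies within $\omega(u)$ of $\mu(x)$ and of $\mu(x)+\tau$, respectively. Two observationally equivalent models therefore have $|\tau-\tau'|\le4\omega(u)$ for every $u>0$. ∎

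*Proof of Corollary 2.* If the rank is infinite, Theorem 2 applies to every finite smooth list. If $\theta=f\circ L$ for a vector $L$ of $m$ moments, take $T=(\theta,L)$. Then $L(H_{p,x})=(1-p)l_0(x)+p\,l_1(x)$, where $l_g(x)=L(F_{g,p,x})$. In cells where the score varies, this determines $l_0$ and $l_1$, and hence $\tau=f(l_1)-f(l_0)$. ∎

### A.5. Proof of Proposition 3

Suppose the rank is finite, and use the notation of Lemma A.1. The function $f$ is continuous on the interior of $C$.

*Case 1: $C$ is unbounded.* Choose laws $F_j$ with $|L(F_j)|\to\infty$ and $L(F_j)/|L(F_j)|\to w$, so that $|w|=1$. Suppose that $z=L(F)$ and $z+tw$ are interior points of $C$, with $t>0$. For $\epsilon_j=t/|L(F_j)|$,

$$
L\big((1-\epsilon_j)F+\epsilon_jF_j\big)\to z+tw .
$$

Robustness and continuity give $f(z+tw)=f(z)$. Passing to the boundary, $\theta(F)=\theta(F')$ whenever $L(F')-L(F)\in\mathbb Rw$. Every representative of $w$ then belongs to $Z_{\mathcal F}$, which contradicts $w\ne0$ in the quotient.

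*Case 2: $C$ is bounded.* Since $\Lambda_1C=C$ and $C$ has finite positive volume, the affine map $\Lambda_1$ preserves volume. Take an open ball $O\subseteq C$ on which $f$ varies by less than one. Since $f\circ\Lambda_j=f+j$, the sets $\Lambda_jO$, $j\in\mathbb Z$, are disjoint. They have equal positive volume and all lie in $C$, which is impossible. ∎

### A.6. Proof of Proposition 4

Smoothness of the median follows from the implicit function theorem. Every $t$ near $1/2$ is the median of some $F\in\mathcal F$ with density strictly above $1/2$. For $v\in Z_{\mathcal F}$ and small $\epsilon$, the law $F+\epsilon v$ lies in $\mathcal F$ and has the same median, so $v([0,t])=0$. These are infinitely many independent linear conditions on $V_{\mathcal F}$. The rank is therefore infinite.

Identify laws with their distribution functions. Let $(y_j)_{j\ge1}$ list the rationals in $[0,1]$, each infinitely often. Put $b_j=2^{-j^2}$ and

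$$
\zeta(F)=\sum_{j\ge1}b_j\exp\{\mathrm iF(y_j)/b_j^2\},\qquad T=(\theta,\operatorname{Re}\zeta,\operatorname{Im}\zeta).
$$

The series converges uniformly, so $\zeta$ is uniformly continuous in the supremum distance between distribution functions.

Take two observationally equivalent models. For almost every $p$,

$$
F_{0,p}-F_{0,p}'=\epsilon D_p,\qquad\text{where }\epsilon=\frac p{1-p},\quad D_p=F_{1,p}'-F_{1,p},\quad\|D_p\|_\infty\le1 .
$$

The values of $T$ do not depend on $p$. Letting $p\downarrow0$ shows that group 0 has the same $\zeta$ in both models. By the density bound, it also has the same median.

Choose $p_j$ outside the null set with $\epsilon\in[b_j^2/2,b_j^2]$, and expand $0=\zeta(F_{0,p_j})-\zeta(F_{0,p_j}')$ term by term. Since $|e^{\mathrm is}-1|\ge2|s|/\pi$ for $|s|\le1$, term $j$ has modulus at least $b_j|D_{p_j}(y_j)|/\pi$. Term $l$ has modulus at most $b_j^2/b_l$ for $l<j$, and at most $2b_l$ for $l>j$. Hence

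$$
|D_{p_j}(y_j)|\le\pi\sum_{l<j}\frac{b_j}{b_l}+2\pi\sum_{l>j}\frac{b_l}{b_j}\longrightarrow0 .
$$

Suppose the medians of group 1 differ by $\eta>0$. At a rational $y$ between them, the density bound gives $|D_{p_j}(y)|\ge\eta/2$ for every $j$. Since $y_j=y$ infinitely often, this is a contradiction. Both medians therefore agree, and so does $\tau$. ∎

### A.7. Proof of Theorem 5

*Part (a).* We use the two-point method (Tsybakov, 2009, Chapter 2). Take $u=\rho_n/2>0$. Since $N$ is nondecreasing, $nu^2N(u)\le1$. By (4), the two laws of the sample have $\chi^2$-divergence at most $e^{1/4}-1$. Their total variation distance is thus at most $\frac12(e^{1/4}-1)^{1/2}<\frac13$.

The events $\{|\hat\tau-\tau|<cu/2\}$ and $\{|\hat\tau-\tau'|<cu/2\}$ are disjoint. The two error probabilities therefore sum to at least $2/3$, and one of them is at least $1/3$.

*Part (b), conditional error.* Condition on all $(p_i,X_i)$. This fixes the selected $(x,u)$, the sets $I_g$ and $\hat\rho$. We show that for every $h>0$,

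$$
\mathbb P\big(|\hat\tau_{\mathrm{ht}}-\tau|>2h\ \big|\ (p_i,X_i)_{i\le n}\big)\le\frac{32M^2\hat\rho^2}{\kappa^2h^2}. \tag{8}
$$

We may assume $h\ge4M\hat\rho/\kappa$, since otherwise the bound exceeds one. If some $I_g$ is empty, then $\hat\rho\ge1$ and the error is at most $4M\le2h$. In the remaining case, $|I_g|^{-1}\le2\hat\rho^2$ and $u\le\hat\rho$.

Let $\theta_g=\mu(x)+\tau g$, and suppose $t=\theta_g+h\le M$. Each unit in $I_g$ belongs to group $g$ with probability at least $1-u\ge3/4$. By Assumptions 1 and 3, the conditional mean of $\psi(Y_i-t)$ is at most

$$
-\tfrac34\kappa h+uM\le-\tfrac12\kappa h ,
$$

and its conditional variance is at most $M^2$. By monotonicity, $\hat\theta_g>t$ implies $\sum_{i\in I_g}\psi(Y_i-t)\ge0$. Chebyshev's inequality bounds the probability of this event by

$$
\frac{4M^2}{|I_g|\kappa^2h^2}\le\frac{8M^2\hat\rho^2}{\kappa^2h^2}.
$$

If $t>M$, the event $\hat\theta_g>t$ is impossible. The event $\hat\theta_g<\theta_g-h$ is bounded in the same way. Summing over both directions and both groups gives (8).

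*Part (b), the selected threshold.* Taking $u=0$ shows that $\hat\rho\le1$. So $\hat\rho\le8\rho_n$ if $\rho_n\ge1/8$.

Otherwise put $u=2\rho_n<1/4$, so that $nu^2N(u)>1$. In some fixed cell $x$, both $\{X=x,\,p\le u\}$ and $\{X=x,\,p\ge1-u\}$ have probability at least $N(u)/J$. Let $n_0,n_1$ be the corresponding sample counts. A binomial count with mean $\nu$ satisfies $\mathbb E[(1+n_g)^{-1}]\le1/\nu$, and here $1/\nu\le Ju^2$. Hence

$$
\mathbb E[\hat\rho^2]\le2u^2+2\sum_{g}\mathbb E[(1+n_g)^{-1}]\le24J\rho_n^2 .
$$

In both cases $\mathbb E[\hat\rho^2]\le64J\rho_n^2$. Taking expectations in (8) with $h=\lambda\rho_n/2$ gives the stated bound. ∎
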